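# A Short Proof of the Approximation Theorem for Generalized Linear Multiplicative Programs with a Fixed Number of Factors and Positive Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Gao, Liu, and Huang gave an approximation scheme for minimizing a product of $p$ positive affine functions with positive exponents over a polytope. We give a short, self-contained proof of their approximation guarantee and time bound, using a simpler algorithm. The algorithm minimizes a list of weighted sums over the original polytope, and its correctness follows from one application of the arithmetic–geometric mean inequality. For fixed $p$, integer coefficients, and at least two variables, the running time is within their bound in their cost model. The same argument lowers the dependence of the number of linear programs on the accuracy from $\varepsilon^{-p}$ to $\varepsilon^{-(p-1)/2}$.

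## 1. Introduction

We study the generalized linear multiplicative program

$$
\text{(GLMP)}\qquad \min\ f(x)=\prod_{i=1}^p f_i(x)^{\alpha_i}\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n: Ax\le b,\ x\ge0\}. \tag{1}
$$

Throughout, $p\ge2$, $A$ has $m$ rows, $X$ is nonempty and bounded, $\alpha_i>0$, and each $f_i(x)=c_i^Tx+d_i$ is positive on $X$. Write

$$
\rho=\sum_{i=1}^p\alpha_i,\qquad \tilde\alpha=\max_i\frac1{\alpha_i},\qquad \omega=\min_i\min_{x\in X}f_i(x),
$$

and let $\lambda$ be the largest absolute value of an entry of $A,b,c_i,d_i$.

The main result of Zhang et al. [1, Theorems 6 and 7] is that, for fixed $p$ and $\varepsilon\in(0,1)$, a feasible point within a factor $1+\varepsilon$ of the optimum can be found in time

$$
O\!\left(\left(\frac{2\tilde\alpha\rho^2}{\varepsilon}L+1\right)^{p}T(m+p,n)\right),\qquad L=(n+1)\ln(n\lambda)-\ln\omega. \tag{2}
$$

Here $T(m,n)$ bounds the time for a linear program with $m$ constraints and $n$ variables. As in [1], each linear program is charged this amount, and real arithmetic, including powers and logarithms, has unit cost. The bound presupposes integer $A,b,c_i,d_i$, since the vertex estimate [1, Lemma 1] requires this. The exponents may be any positive reals.

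Problem (1) is NP-hard already for two factors [2], and its approximation schemes follow two lines. The first places a grid on the values of the factors and imposes these values as constraints [1, 3–6]. The proof in [1] uses two reformulations and five preparatory theorems, and the general scheme of Mittal and Schulz [7] goes through an approximate Pareto front. The second line minimizes weighted sums. It includes the second scheme of [7] and that of Goyal and Ravi [8], both for quasi-concave objectives, and the construction of approximate convex Pareto sets [9, 10]. This second line is the closest earlier work, and the idea of a geometric grid of weights belongs to it. Representing a product through parametrized weighted sums is older, going back to Konno and Kuno [11] and Kuno, Yajima, and Konno [12]. Zhang [13] uses a logarithmic version for GLMP.

In this paper, the solution of a weighted-sum problem is compared directly with the optimum of (1). The proof needs no equivalent problem, Pareto set, separating hyperplane, or search over objective values, and there are no infeasible subproblems to consider. Its one device, pairing a number with its reciprocal, comes from a standard proof of the Kantorovich inequality [14]. The pairing cancels the first-order rounding error, which gives the square-root rate familiar from the approximation of convex functions [15]. Our contribution is this direct argument and the resulting bound in Theorem 2, which we have not found in the literature.

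Section 2 defines the linear subproblems. Section 3 states the algorithm and proves its guarantee, and Section 4 derives (2) and the sharper bound. Section 5, which the proof does not use, treats the particular algorithm of [1]. Section 6 concludes.

## 2. Linear Subproblems and Their Weights

### 2.1. Linear Subproblems

Let $x^*$ be a global minimizer of GLMP, and fix $\varepsilon\in(0,1)$.

**Definition 1.** A point $\hat x\in X$ is a *global $\varepsilon$-approximation solution* if $f(\hat x)\le(1+\varepsilon)f(x^*)$.

For a positive vector $w\in\mathbb R^p$, let $x_w$ be any optimal solution of

$$
(\mathrm{LP}_w)\qquad \min\ \sum_{i=1}^p\alpha_iw_if_i(x)\quad\text{s.t.}\quad x\in X .
$$

### 2.2. The Grid of Weights

Put $\Omega=\max_i\max_{x\in X}f_i(x)$ and $R=\Omega/\omega$, so that every ratio $f_p(x)/f_i(x)$ with $x\in X$ lies in $[1/R,R]$. Define $q>1$ by

$$
\frac{q+q^{-1}}2=(1+\varepsilon)^{1/(2\rho)}, \tag{3}
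$$

and set

$$
N=\left\lfloor\frac{\ln R}{\ln q}\right\rfloor+1,\qquad P=\left\{\frac{q^{2k+1}}R: k=0,\dots,N-1\right\},\qquad B=P^{p-1}\times\{1\}.
$$

The intervals $[q^{2k}/R,\ q^{2k+2}/R]$, $0\le k<N$, cover $[1/R,R]$ because $q^N>R$. Their geometric midpoints are the elements of $P$. Hence every number in $[1/R,R]$ is within a factor $q$ of an element of $P$.

## 3. The Algorithm and Its Approximation Guarantee

**Algorithm 1.**

- **Step 0 (initialization).** Compute $\omega$ and $\Omega$ by $2p$ linear programs over $X$, and form $B$.
- **Step 1.** Solve $(\mathrm{LP}_w)$ for every $w\in B$.
- **Step 2.** Return a point $x_w$ with the smallest value of $f$.

**Theorem 1.** *Algorithm 1 returns a global $\varepsilon$-approximation solution of GLMP.*

*Proof.* Choose $w\in B$ with $w_i$ within a factor $q$ of $f_p(x^*)/f_i(x^*)$ for every $i$. This is possible for $i<p$ by Section 2.2, and it holds for $i=p$ since $w_p=1$. Put

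$$
r_i=\frac{w_if_i(x^*)}{f_p(x^*)}\in[q^{-1},q],\qquad s_i=\frac{w_if_i(x_w)}{f_p(x^*)} .
$$

Optimality of $x_w$ gives $\sum_i\alpha_is_i\le\sum_i\alpha_ir_i$. Apply the weighted arithmetic–geometric mean inequality to the $2p$ numbers $s_i$ and $r_i^{-1}$, each with its weight $\alpha_i/(2\rho)$. These weights sum to one, so

$$
\left(\frac{f(x_w)}{f(x^*)}\right)^{\frac1{2\rho}}
=\prod_{i=1}^p\left(s_i\,r_i^{-1}\right)^{\frac{\alpha_i}{2\rho}}
\le\sum_{i=1}^p\frac{\alpha_i}{2\rho}\left(s_i+r_i^{-1}\right)
\le\sum_{i=1}^p\frac{\alpha_i}{2\rho}\left(r_i+r_i^{-1}\right)
\le\frac{q+q^{-1}}2 .
$$

By (3), $f(x_w)\le(1+\varepsilon)f(x^*)$, and the returned point is at least as good. ∎

**Remark 1.** The proof uses neither linearity nor convexity. It applies to positive continuous functions on any nonempty compact set, provided that $\omega$, $\Omega$, and minimizers of the weighted sums are available. For GLMP, the output is a vertex of $X$ whenever the linear programming routine returns vertices.

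## 4. Computational Complexity

We first record the usual determinant estimate.

**Lemma 1.** *If $A,b,c_i,d_i$ are integral and $n\ge2$, then $(n\lambda)^{-n}\le\omega\le\Omega\le(n\lambda)^{n+1}$. In particular, $\ln R\le L\le(2n+1)\ln(n\lambda)$.*

*Proof.* The values $\omega$ and $\Omega$ are attained at vertices of $X$. A vertex $v$ solves a nonsingular $n\times n$ integer system whose entries and right-hand sides have absolute value at most $\lambda$. By Cramer's rule, $v_j=D_j/D$ with integers $|D_j|\le n!\lambda^n$ and $1\le D\le n!\lambda^n$. Since $Df_i(v)$ is a positive integer and $n!<n^n$,

$$
(n\lambda)^{-n}\le \frac1D\le f_i(v)\le n\lambda\cdot n!\lambda^n+\lambda\le(n\lambda)^{n+1}.\qquad∎
$$

**Theorem 2.** *Algorithm 1 solves $2p+N^{p-1}$ linear programs, all with feasible set $X$, where*

$$
N\le1+\mu\ln R,\qquad \mu=\min\left\{\frac{4\rho}{\varepsilon},\ \sqrt{\frac{2\rho}{\varepsilon}}\right\}.
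$$

*If $p$ is fixed, $A,b,c_i,d_i$ are integral, and $n\ge2$, its running time is*

$$
O\!\left((\mu L+1)^{p-1}\,T(m,n)\right), \tag{4}
$$

*which is within the bound (2).*

*Proof.* Let $\theta=\ln q$. By (3) and the elementary bounds $\ln(1+\varepsilon)\ge\varepsilon/2$, $\cosh\theta\le e^{\theta}$, and $\cosh\theta\le e^{\theta^2/2}$,

$$
\frac{\varepsilon}{4\rho}\le\frac{\ln(1+\varepsilon)}{2\rho}=\ln\cosh\theta\le\min\left\{\theta,\frac{\theta^2}2\right\}.
$$

Thus $1/\theta\le\mu$, which bounds $N$. Forming an objective and evaluating $f$ take $O(pn)$ operations, which $T(m,n)$ absorbs for fixed $p$. Lemma 1 now gives (4). Finally, $\tilde\alpha\rho=\sum_i\tilde\alpha\alpha_i\ge p\ge2$, so $\mu\le4\rho/\varepsilon\le2\tilde\alpha\rho^2/\varepsilon$, and (4) is within (2). ∎

Theorems 1 and 2 prove the main result of [1]. By Lemma 1, for fixed $p$ the number of linear programs is polynomial in $n$, $\ln\lambda$, $\rho$, and $1/\varepsilon$. The bound does not depend on $\tilde\alpha$.

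**Remark 2.** The case $n=1$ needs no approximation. Then $X$ is an interval and $\ln f$ is concave, so the better endpoint is optimal. We separate this case because $L$ can be negative there, for example when $X=\{1\}$, $f_i(x)=x+1$, and $\lambda=1$.

## 5. Comparison with the Outer-Space Algorithm

Theorems 6 and 7 of [1] are phrased in terms of that paper's first algorithm. For completeness, we verify them for that algorithm too, after a necessary correction of its grid.

Let $l_i=\min_Xf_i$, attained at $\tilde x^i$, and put

$$
\tilde U=\min_if(\tilde x^i),\qquad u_i=l_i\left(\frac{\tilde U}{\prod_jl_j^{\alpha_j}}\right)^{1/\alpha_i},\qquad\delta=(1+\varepsilon)^{1/\rho}.
$$

That algorithm runs through all vectors $\nu$ with $\nu_i\in\{l_i,l_i\delta,l_i\delta^2,\dots\}\cap[l_i,u_i]$. For each, it solves a linear program over $D(\nu)=\{x\in X:f_i(x)\le\nu_i\text{ for all }i\}$. Among the $\nu$ with $D(\nu)\neq\emptyset$, it selects one minimizing $\prod_i\nu_i^{\alpha_i}$ and returns the corresponding solution.

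**Example 1.** Take $f(x)=(x_1+10)(x_2+10)$, $X=\{x\ge0:x_1+x_2=1\}$, and $\varepsilon=1/2$. Then $l_i=10$, $u_i=11$, and $\delta>1.1$. The only grid point is $(10,10)$, and $D(10,10)=\emptyset$, so the algorithm as printed returns no point. Our Algorithm 1 has $R=1.1$, $q\approx1.58$, and $N=1$. Its single weighted problem yields the optimal solution $(0,1)$.

The correction is to start the grid at its upper end.

**Proposition 1.** *With $\nu_i\in\{u_i,u_i/\delta,u_i/\delta^2,\dots\}\cap[l_i,u_i]$, the first algorithm of [1] returns a global $\varepsilon$-approximation solution. For fixed $p$, integral $A,b,c_i,d_i$, and $n\ge2$, its running time satisfies (2).*

*Proof.* From $f_i(x^*)^{\alpha_i}\prod_{j\ne i}l_j^{\alpha_j}\le f(x^*)\le\tilde U$ we get $l_i\le f_i(x^*)\le u_i$. Hence some grid point satisfies $f_i(x^*)\le\nu_i\le\delta f_i(x^*)$ for all $i$. Then $x^*\in D(\nu)$, so the returned point has value at most $\prod_i\nu_i^{\alpha_i}\le(1+\varepsilon)f(x^*)$.

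Moreover, $\tilde U\le\Omega^\rho$ and $\prod_jl_j^{\alpha_j}\ge\omega^\rho$, so $u_i/l_i\le R^{\tilde\alpha\rho}$. Since $\ln\delta\ge\varepsilon/(2\rho)$, Lemma 1 shows that each coordinate takes at most $2\tilde\alpha\rho^2L/\varepsilon+1$ values. ∎

This is the standard rounding argument of [1, 3–7], which we have only compressed. In this form it is comparable in length to our proof. However, it must add constraints to $X$ and make sure that a feasible subproblem survives the rounding, which is the step that fails in Example 1. Its rounding error is also of first order, so it does not give (4).

## 6. Concluding Remarks

For a fixed number of factors, the approximation theorem for GLMP follows from one chain of inequalities and a count of weights. The resulting algorithm leaves the feasible set unchanged, uses a grid of dimension $p-1$, and needs $O(1+\sqrt{\rho/\varepsilon}\,\ln R)$ weights in each coordinate. These are worst-case bounds. We have made no computational comparison with the accelerated second algorithm of [1].

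## References

[1] B. Zhang, Y. Gao, X. Liu, and X. Huang, "An efficient polynomial time algorithm for a class of generalized linear multiplicative programs with positive exponents," *Mathematical Problems in Engineering*, 2021.

[2] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *Journal of Global Optimization*, vol. 9, pp. 113–119, 1996.

[3] D. Depetrini and M. Locatelli, "A FPTAS for a class of linear multiplicative problems," *Computational Optimization and Applications*, vol. 44, pp. 275–288, 2009.

[4] V. Goyal, L. Genc-Kaya, and R. Ravi, "An FPTAS for minimizing the product of two non-negative linear cost functions," *Mathematical Programming*, vol. 126, pp. 401–405, 2011.

[5] M. Locatelli, "Approximation algorithm for a class of global optimization problems," *Journal of Global Optimization*, vol. 55, pp. 13–25, 2013.

[6] P. P. Shen and L. F. Wang, "A fully polynomial time approximation algorithm for generalized linear multiplicative programming," *Mathematica Applicata*, vol. 31, pp. 208–213, 2018.

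[7] S. Mittal and A. S. Schulz, "An FPTAS for optimizing a class of low-rank functions over a polytope," *Mathematical Programming*, vol. 141, pp. 103–120, 2013.

[8] V. Goyal and R. Ravi, "An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set," *Operations Research Letters*, vol. 41, pp. 191–196, 2013.

[9] I. Diakonikolas and M. Yannakakis, "Succinct approximate convex Pareto curves," in *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, pp. 74–83, 2008.

[10] S. Helfrich, S. Ruzika, and C. Thielen, "Efficiently constructing convex approximation sets in multiobjective optimization problems," arXiv:2305.15166.

[11] H. Konno and T. Kuno, "Linear multiplicative programming," *Mathematical Programming*, vol. 56, pp. 51–64, 1992.

[12] T. Kuno, Y. Yajima, and H. Konno, "An outer approximation method for minimizing the product of several convex functions on a convex set," *Journal of Global Optimization*, vol. 3, pp. 325–335, 1993.

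[13] B. Zhang, "Outer-space branch-and-bound algorithm for generalized linear multiplicative programs," arXiv:2312.15384.

[14] V. Pták, "The Kantorovich inequality," *American Mathematical Monthly*, vol. 102, pp. 820–821, 1995.

[15] G. Rote, "The convergence rate of the sandwich algorithm for approximating convex functions," *Computing*, vol. 48, pp. 337–361, 1992.
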